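\documentclass{article}
\usepackage[top=2.5cm,bottom=2.5cm,right=2cm,left=2cm]{geometry}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage{float,algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{exmp}{Example}[section]

\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\title{Unbiased estimation of parameter sensitivities of all orders from one path,
with size-independent bounds for reaction networks of bounded influence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
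The unbiased estimators available for the Hessian of an expected output of a stochastic reaction network carry no guarantee that they remain usable on large or multiscale models. We construct one estimator for the sensitivities of all orders, the \emph{Marked Path Algorithm}. It runs a branching process backwards from the output and then simulates a single path with forced displacements. On a finite state space defined by capacities and mass bounds, its sample for a scaled Taylor coefficient of order $n$ at time $T$ is at most $Ze^{n\kappa_+T}$ in modulus. Here $Z$ measures the smoothness of the output, and $\kappa$ is the largest total influence exerted on one species, net of that species' own relaxation. The numbers of species, reactions and parameters, the copy numbers and the time scales play no other role in the bound. For propensities analytic in the parameters, one path thus gives a bounded unbiased estimate of the whole response on a neighbourhood that does not shrink with the model, as long as $\kappa$ and $Z$ stay bounded. By contrast, on a one-reaction network of volume $V$, likelihood ratio estimators have variance at least of order $V^{n-1}$ for the $n$-th derivative and exponential in $V$ for the response. If $\kappa<0$, the method reaches stationarity without burn-in. For a fixed network with unbounded copy numbers and suitable growth conditions, we obtain at each fixed order a variance bounded uniformly in the abundances, with a minimal volume in the bimolecular case.
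\end{abstract}

Stochastic reaction networks (SRNs) are the standard Markov models for the molecular counts in a cell~\cite{AK}. To fit such a model, or to tune a synthetic circuit, one needs the derivatives of an expected output with respect to the parameters. Badolle, Gupta and Khammash~\cite{BGK} gave an integral formula for the second derivatives and turned it into an unbiased estimator, the Double Bernoulli Path Algorithm (DBPA). On three small networks they found it up to several hundred times more efficient than the Girsanov Transform (GT) method.

This raises the question of how the cost of a higher derivative depends on the model. Realistic networks have many species. They combine promoters present in one copy with proteins present in thousands, and their reactions run at very different speeds. A sensitivity of moderate size is then the result of cancellations among a great many reaction events, and each further derivative adds a layer of cancellation. An estimator that leaves these cancellations to averaging has a variance that grows with the model.

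In this paper we carry out the cancellations exactly, at all orders, before anything is simulated. The result is the \emph{Marked Path Algorithm} (MPA), which uses one simulated path per sample and no coupling. On finite state spaces its samples are bounded in terms of two explicit constants, an influence $\kappa$ and an output norm $Z$ (theorem~\ref{thm:main}). We say that a family of networks has \emph{bounded influence} if $\kappa$ is bounded above along it. This holds for closed mass action networks in any volume. It also holds for gene regulatory networks with bounded total coupling per gene, whatever their wiring, protein capacities and promoter speeds. When the propensities are analytic in the parameters, the bound can be summed over all orders. One sample is then a random monomial in the parameter perturbation, and its mean is the response of the network to that perturbation.

Three further results follow. Along analytic families with $\kappa$ and $Z$ bounded, convergence of the expected output near $\theta$ implies convergence of its sensitivities of every order (corollary~\ref{cor:limit}). When $\kappa<0$, the stationary response has a bounded unbiased estimator that starts from any chosen state (theorem~\ref{thm:stat}). For unbounded copy numbers we prove a weaker statement, for a fixed network and a fixed order (theorem~\ref{thm:open}).

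\section{Preliminaries}

\subsection{Stochastic reaction networks}

We use multi-index notation. Inequalities and quotients of vectors are componentwise, $|\cdot|$ is the $\ell^1$ norm, $e_i$ is a unit vector and $a_+=\max(a,0)$. A network has $N$ species and $M$ reactions, with stoichiometric vectors $\zeta_k\in\mathbb{Z}^N\setminus\{0\}$ and propensities $\lambda_k(x,\theta)$, where $\theta\in\mathbb{R}^d$. Its state space is
\begin{equation}\label{eq:E}
E\coloneqq\{x\in\N^N:\ x\le K,\ Wx\le \bar w\}.
\end{equation}
The capacities $K_i$ may be infinite. The matrix $W$ has nonnegative entries, may have no rows, and satisfies $W\zeta_k\le0$ for all $k$, so its rows are masses that no reaction increases. Note that $E$ is a lower set: if $x\in E$ and $0\le x'\le x$, then $x'\in E$. We take every $e_i$ to lie in $E$.

Write $\Delta_\zeta u(x)=u(x+\zeta)-u(x)$, $\Delta_i=\Delta_{e_i}$ and $\Delta^\alpha=\prod_i\Delta_i^{\alpha_i}$. The chain $(X_\theta(t))$ has generator
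\[
\A_\theta u(x)\coloneqq\sum_{k=1}^M\lambda_k(x,\theta)\Delta_{\zeta_k}u(x).
\]
For a non-constant output $f:E\to\mathbb{R}$ and $\beta\in\N^d$, set
\[
\Psi_\theta(x,f,t)\coloneqq\E_x[f(X_\theta(t))],\qquad
S^{(\beta)}_\theta(x,f,t)\coloneqq\partial_\theta^\beta\Psi_\theta(x,f,t).
\]
The nominal value $\theta$ is fixed throughout. We write $\lambda_{k,\nu}(x)=\partial^\nu_\theta\lambda_k(x,\theta)/\nu!$ and $\lambda_k(x)=\lambda_{k,0}(x)$. Finally, $\|\Delta^\alpha u\|$ is the supremum of $|\Delta^\alpha u(x)|$ over the $x\in\N^N$ with $x+\alpha\in E$, and is zero if there is no such $x$.

\subsection{Estimation of higher-order parameter sensitivities}

\textbf{Unbiased estimation.} The GT method~\cite{Glynn,PA} multiplies the output by a derivative of the path likelihood, and does not apply at a vanishing rate constant. At first order and in volume $V$, its relative standard deviation is $O(V^{1/2})$, or $O(1)$ after centring~\cite{WR}. The integral path algorithm~\cite{GRK} uses coupled auxiliary paths instead. The DBPA nests two levels of such paths in a randomly pruned tree with $4M^2$ leaves. It estimates $\Delta_{\zeta_k}S_\theta^{(e_j)}$ by subtracting two separately sampled terms, each typically $V$ times larger than their difference, and~\cite{BGK} gives no variance bound. Recent unbiased gradient estimators include~\cite{GradInf} and, for stationary means,~\cite{WangRhee}.

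\medskip
\noindent\textbf{Biased estimation.} Coupled finite differences were developed for second derivatives in~\cite{WA} and for general stencils in~\cite{AM}. With step $\epsilon$, the variance bound of~\cite{AM} for an $n$-th derivative is $O(\epsilon^{1-2n})$.

\medskip
\noindent\textbf{Dependence on the scale.} Gupta and Khammash proved that first-order sensitivities converge under quasi-stationary~\cite{GK14} and hybrid~\cite{GK19} reductions. The estimates closest to ours are those of Anderson and Koyama~\cite[section~6.1]{AKo}. They bound iterated differences of $\Psi_\theta$ in the initial state, for each fixed order, with constants that grow exponentially in the fastest time scale.

\medskip
\noindent\textbf{Ideas used here.} Bounding first differences by the excess of influence over relaxation is classical for interacting particle systems~\cite[theorem~I.3.9]{Liggett}. Commuting a difference with a generator, at the price of modified rates and a Feynman--Kac factor, is the intertwining of Chafa\"i and Joulin~\cite{CJ} for birth--death processes, taken to second order in~\cite{CD}. Lemma~\ref{lem:leibniz} is a multi-species identity of that kind at every order. Our summation over orders is a form of Cauchy's method of majorants. Random trees have been used to represent solutions of differential equations in~\cite{HL,PP}, and random truncation is a standard way to avoid bias~\cite{GR}.

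\section{An integral formula for parameter sensitivities of all orders}

Fix an order $n\in\{1,2,\dots,\infty\}$ and a vector $\rho\in(0,\infty)^d$, which sets the unit of each parameter.

\begin{assumption}\label{ass:basic}
There is a product $\Theta\ni\theta$ of non-degenerate compact intervals such that, for all $k$ and all $x\in E$:
\begin{enumerate}
\item[(A)] $\lambda_k(x,\cdot)$ is nonnegative on $\Theta$, and vanishes identically if $x+\zeta_k\notin E$.
\item[(B)] $\lambda_k(x,\cdot)\in C^n(\Theta)$. When $n=\infty$, we require $\lambda_k(x,\theta+\eta)=\sum_\nu\lambda_{k,\nu}(x)\eta^\nu$ with $\sum_\nu|\lambda_{k,\nu}(x)|\rho^\nu<\infty$.
\end{enumerate}
\end{assumption}

The point $\theta$ may lie on the boundary of $\Theta$, so vanishing rate constants are allowed. When $E$ is finite and $n=\infty$, we define $\Psi_{\theta+\eta}(\cdot,f,t)=e^{t\A_{\theta+\eta}}f$ on the polydisc $\mathbb{D}(\rho)\coloneqq\{\eta\in\mathbb{C}^d:|\eta_j|\le\rho_j\text{ for all }j\}$. This is the expected output whenever the propensities at $\theta+\eta$ are nonnegative.

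\medskip
\noindent\textbf{Marks.} A \emph{marked state} is a pair $(x,\alpha)\in\N^N\times\N^N$ with $x+\alpha\in E$. It carries $\alpha_i$ marks on species $i$ and stands for the difference $\Delta^\alpha u(x)$. Let $P_k$ be the projection on the coordinates $i$ with $\zeta_{ki}>0$, and let $Q_k=\mathrm{Id}-P_k$. In the presence of marks $\alpha$, we let reaction $k$ fire at rate $\lambda_k(x+P_k\alpha)$. This gives the generator
\[
\mathbb{L}_\alpha u(x)\coloneqq\sum_{k=1}^M\lambda_k(x+P_k\alpha)\Delta_{\zeta_k}u(x),\qquad \mathbb{L}_0=\A_\theta .
\]

\noindent\textbf{Events.} An \emph{event} is a tuple $v=(k,\gamma,\nu,\ell)$, where $k$ is a reaction, $\gamma\in E$, $\nu\in\N^d$, $|\nu|\le n$, $(\gamma,\nu)\ne(0,0)$ and $1\le\ell\le|\zeta_k|$. To interpret $\ell$, cut $\zeta_k$ into $|\zeta_k|$ unit steps and list them in a fixed order, negative steps first. We make one exception: if $\nu=0$ and $\gamma=e_j$ with $\zeta_{kj}\neq0$, one step in direction $j$ is moved to the front. The steps form a lattice path from $0$ to $\zeta_k$. Its $\ell$-th step joins two points $o_v$ and $o_v+e_{i_v}$, and has sign $\sigma_v=\sgn\zeta_{ki_v}$. For $\gamma\le\alpha$, define the coefficient and the effect of the event by
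\begin{equation}\label{eq:event}
c_v(x,\alpha)\coloneqq\sigma_v\,\Delta^\gamma\lambda_{k,\nu}\big(x+P_k(\alpha-\gamma)\big),\qquad
J_v(x,\alpha)\coloneqq\big(x+Q_k\gamma+o_v,\ \alpha-\gamma+e_{i_v}\big).
\end{equation}
An event thus displaces the state and replaces the marks $\gamma$ by one mark on species $i_v$.

We call $v$ \emph{diagonal} if it falls under the exception and $\ell=1$. In that case $J_v(x,\alpha)=(x,\alpha)$ for either sign of $\zeta_{kj}$. The diagonal events are collected into a relaxation rate, defined when $\alpha_i\ge1$:
\begin{equation}\label{eq:d}
d_i(x,\alpha)\coloneqq-\sum_{k=1}^M\sgn(\zeta_{ki})\,\Delta_i\lambda_k\big(x+P_k(\alpha-e_i)\big).
\end{equation}

\noindent\textbf{Marked paths.} A \emph{schedule} $\mathfrak s$ starting from marks $\alpha_0$ consists of times $0<t_1<\dots<t_m<T$ and non-diagonal events $v_r=(k_r,\gamma_r,\nu_r,\ell_r)$ such that $\gamma_r\le\alpha_{r-1}$, where $\alpha_r\coloneqq\alpha_{r-1}-\gamma_r+e_{i_{v_r}}$. Its \emph{degree} is $\deg\mathfrak s=\sum_r\nu_r$, and $\alpha(t)$ denotes its marks at time $t$. The symbol $\int d\mathfrak s$ means summation over $m\ge0$ and the events, and integration over the times.

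Given $\mathfrak s$, the \emph{marked path} $(X(t))$ starts from $x$, evolves with generator $\mathbb{L}_{\alpha(t)}$, and is displaced by $J_{v_r}$ at time $t_r$. Its weight is
\begin{equation}\label{eq:w}
w\coloneqq\prod_{r=1}^m\binom{\alpha_{r-1}}{\gamma_r}c_{v_r}\big(X(t_r-),\alpha_{r-1}\big)\,
\exp\Big(-\int_0^T\sum_i\alpha(t)_i\,d_i\big(X(t),\alpha(t)\big)dt\Big)\,\Delta^{\alpha_m}f(X(T)).
\end{equation}
If a coefficient $c_{v_r}$ vanishes, the path is stopped before the displacement and $w=0$. Lemma~\ref{lem:leibniz} shows that, until then, $(X(t),\alpha(t))$ remains a marked state.

\begin{theorem}\label{thm:formula}
Let $E$ be finite and let assumption~\ref{ass:basic} hold. For every marked state $(x,\alpha_0)$ and every $\beta$ with $|\beta|\le n$,
\begin{equation}\label{eq:formula}
\frac1{\beta!}\Delta^{\alpha_0}S^{(\beta)}_\theta(x,f,T)=\int_{\deg\mathfrak s=\beta}\E[w\mid\mathfrak s]\,d\mathfrak s,
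\end{equation}
where the integral runs over the schedules starting from $\alpha_0$ and converges absolutely.
\end{theorem}

Taking $\alpha_0=0$ gives the sensitivities. The formula of~\cite{BGK} contains differences of $\Psi_\theta$ and of its gradient, which have to be estimated in turn. Eq.~\eqref{eq:w} contains only differences of the known functions $\lambda_{k,\nu}$ and $f$. All proofs are in the Appendix.

\section{The Marked Path Algorithm}

\subsection{Construction of a bounded unbiased estimator}

In this subsection $E$ is finite. Choose a vector $y\in(0,\infty)^N$, which sets the unit of each species. Any choice is valid, and a good one makes $y_i$ proportional to the abundance of species $i$. Let $\mathcal V_n$ be the set of non-diagonal events with $|\gamma|+|\nu|\le n$. For $v\in\mathcal V_n$ and each species $i$, put
\[
a_v\coloneqq\|\Delta^\gamma\lambda_{k,\nu}\|,\qquad
q_v\coloneqq\frac{a_v\,y^\gamma\rho^\nu}{\gamma!\,y_{i_v}},\qquad
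q_i\coloneqq\sum_{v\in\mathcal V_n:\,i_v=i}q_v,\qquad
D_i\coloneqq\sum_{k=1}^M\ \min_{x\ge0,\ x+e_i\in E}\big(-\sgn(\zeta_{ki})\Delta_i\lambda_k(x)\big).
\]
In the sum $q_i$, a triple $(k,\gamma,\nu)$ appears $|\zeta_{ki}|$ times, except that $(k,e_i,0)$ appears $(|\zeta_{ki}|-1)_+$ times. So $q_i$ is the total influence of the state and the parameters on species $i$, while $D_i\le d_i(x,\alpha)$ is a lower bound on its relaxation rate. The constants of the method are
\begin{equation}\label{eq:constants}
\kappa\coloneqq\max_i\,(q_i-D_i),\qquad
Z\coloneqq\sum_{1\le|\alpha|\le n}\frac{y^\alpha}{\alpha!}\|\Delta^\alpha f\|,\qquad
\Lambda\coloneqq\sum_{k=1}^M\|\lambda_k\|.
\end{equation}
The \emph{influence} $\kappa$ is a maximum over species and not a sum. Copy numbers enter it only through $y$, and a fast species contributes nothing to $\kappa_+$ if it relaxes faster than it is driven.

\subsubsection{Sampling the integral formula}

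We draw the schedule backwards in time. At time $T$, draw marks $\alpha$ with $1\le|\alpha|\le n$, with probability $y^\alpha\|\Delta^\alpha f\|/(\alpha!Z)$. As time decreases, each mark on species $i$ independently
\begin{itemize}
\item is replaced by the marks $\gamma$ at rate $q_v$, for each $v=(k,\gamma,\nu,\ell)\in\mathcal V_n$ with $i_v=i$, and the event is recorded;
\item causes a \emph{rejection}, which ends the run, at rate $D_i+\kappa-q_i\ge0$.
\end{itemize}
The run also ends if $\alpha\notin E$, or if $|\alpha|$ plus the sum of the recorded $|\nu|$ exceeds $n$. It is \emph{successful} if no mark is left at time $0$ and it has not been ended in one of these ways.

After an unsuccessful run we return $(B,\Xi)=(0,0)$. After a successful one we simulate the marked path from $x$ and return
\begin{equation}\label{eq:Xi}
B\coloneqq\deg\mathfrak s,\qquad \Xi\coloneqq Z\,\omega\exp\Big(\kappa\int_0^T|\alpha(t)|\,dt\Big),
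\end{equation}
where
\begin{equation}\label{eq:omega}
\omega\coloneqq\prod_{r=1}^m\frac{c_{v_r}(X(t_r-),\alpha_{r-1})}{a_{v_r}}\,
\exp\Big(-\int_0^T\sum_i\alpha(t)_i\big[d_i(X(t),\alpha(t))-D_i\big]dt\Big)\,
\frac{\Delta^{\alpha_m}f(X(T))}{\|\Delta^{\alpha_m}f\|}\ \in[-1,1].
\end{equation}

\subsubsection{Modulation of the computational cost of the estimator}

We measure cost in \emph{steps}, a step being one reaction firing or one event. An ordinary trajectory takes at most $\Lambda T$ steps on average. When $n=\infty$, we limit the number of marks as follows. Draw an independent integer $\bar n\ge0$ with $\mathbb{P}(\bar n\ge j)=2^{-j}$ and set
\begin{equation}\label{eq:R}
\widehat R(\eta)\coloneqq2^{|B|}\,\ind_{\{|B|\le\bar n\}}\,\Xi\,(\eta/\rho)^B .
\end{equation}
To compute $\widehat R$, the run may be abandoned as soon as $|\alpha|$ plus the sum of the recorded $|\nu|$ exceeds $\bar n+1$.

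\subsubsection{Bounds on the estimator}

\begin{theorem}\label{thm:main}
Let $E$ be finite, let assumption~\ref{ass:basic} hold, and let $x\in E$ and $T>0$.
\begin{enumerate}
\item[(A)] For all $\beta$ with $1\le|\beta|\le n$,
\[
\E\big[\Xi\,\ind_{\{B=\beta\}}\big]=\frac{\rho^\beta}{\beta!}S_\theta^{(\beta)}(x,f,T),
\qquad\text{and}\qquad |\Xi|\le Ze^{|B|\kappa_+T}\quad\text{almost surely.}
\]
In particular,
\begin{equation}\label{eq:l1}
\sum_{1\le|\beta|\le n}\frac{(e^{-\kappa_+T}\rho)^\beta}{\beta!}\big|S_\theta^{(\beta)}(x,f,T)\big|\le Z .
\end{equation}
If $n<\infty$, one sample takes at most $(n+1)(\Lambda+\kappa_+)T$ steps on average.
\item[(B)] If $n=\infty$, then for all $\eta\in\mathbb{D}(\tfrac12e^{-\kappa_+T}\rho)$,
\[
\E\big[\widehat R(\eta)\big]=\Psi_{\theta+\eta}(x,f,T)-\Psi_\theta(x,f,T),\qquad|\widehat R(\eta)|\le Z .
\]
One sample of the whole function $\widehat R$ takes at most $3(\Lambda+\kappa_+)T$ steps on average.
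\end{enumerate}
\end{theorem}

Consider the Hessian $H$ of $\Psi_\theta$, which is the target of~\cite{BGK}. Take $n=2$ and let $\widehat H$ be obtained by averaging $\beta!\rho^{-\beta}\Xi\ind_{\{B=\beta\}}$ over $n_s$ independent samples. A sample contributes to at most one $\beta$, so
\[
\sum_{i,j=1}^d\rho_i^2\rho_j^2\,\E\big[(\widehat H_{ij}-H_{ij})^2\big]\le\frac{4Z^2e^{4\kappa_+T}}{n_s},
\]
with no factor involving $d$ or $M$. Since the samples are bounded, Hoeffding's inequality also gives confidence intervals whose width is known before simulating. In case (B), the average of $n_s$ samples is an explicit polynomial with at most $n_s$ terms. Its values and derivatives are unbiased throughout the interior of the polydisc, so Newton iterations can be run on it without further simulation.

Eq.~\eqref{eq:l1} also allows limits to be exchanged with derivatives.

\begin{corollary}\label{cor:limit}
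Consider a sequence of finite networks, outputs and initial states that satisfy assumption~\ref{ass:basic} with $n=\infty$ and share $\theta$, $\rho$ and $T$. Suppose that, for some choice of $y$ in each network, $\kappa_+\le\bar\kappa$ and $Z\le\bar Z$. Suppose also that $\Psi_{\theta+\eta}(x,f,T)$ converges for all $\eta$ in a nonempty open subset of $\mathbb{R}^d$ contained in $\mathbb{D}(e^{-\bar\kappa T}\rho)$. Then the limit extends holomorphically to the interior of this polydisc, and every $S_\theta^{(\beta)}(x,f,T)$ converges to the corresponding derivative of the limit.
\end{corollary}

The corollary applies equally to large-volume, hybrid, quasi-stationary and many-species limits, or to several of them at once. It is a counterpart at all orders of the first-order theorems of~\cite{GK14,GK19}, under different hypotheses.

\subsection{Stationary sensitivities}

Fix a starting state $x\in E$ and let
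\[
b_i\coloneqq\frac1{y_i}\sum_{k=1}^M|\zeta_{ki}|\sum_\nu|\lambda_{k,\nu}(x)|\rho^\nu ,
\]
where the inner sum includes $\nu=0$.

\begin{theorem}\label{thm:stat}
Let $E$ be finite and let assumption~\ref{ass:basic} hold with $n=\infty$. Suppose that there are $\tau,\delta>0$ with
\begin{equation}\label{eq:diss}
q_i+\tau b_i\le D_i-\delta\qquad\text{for all }i .
\end{equation}
For $\eta\in\mathbb{D}(\rho)$, the limit $\Pi(\eta)=\lim_{T\to\infty}\Psi_{\theta+\eta}(x,f,T)$ exists. When the propensities at $\theta+\eta$ are nonnegative, it is the mean of $f$ under the unique stationary distribution. One marked path yields a pair $(B,\Xi)$ such that
\[
\E\big[\Xi\,(\eta/\rho)^B\big]=\Pi(\eta)-f(x)\quad\text{on }\mathbb{D}(\rho),\qquad|\Xi|\le Z/\tau .
\]
The expected duration of this path is at most $1/\delta$. The truncated version~\eqref{eq:R} has the same mean and the same bound on $\mathbb{D}(\rho/2)$, and takes at most $3\Lambda/\delta$ steps on average.
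\end{theorem}

Condition~\eqref{eq:diss} holds for some $\tau$ and $\delta$ exactly when $\kappa<0$. The coefficients of the estimator give the stationary mean and all its sensitivities without bias.

\subsection{Unbounded copy numbers}

Now let $E$ be infinite, and let $I$ be the set of species that are unbounded on $E$. Give each species an abundance $V_i\ge1$, and set $g(x)=1+\sum_{i\in I}x_i/V_i$ and $V_*=\min_{i\in I}V_i$.

\begin{assumption}\label{ass:open}
There are $L\ge1$, $p_0\in\N$ and $\chi\in\{0,1\}$ such that the following hold for all $\theta'\in\Theta$, all $k$, all $i$ with $\zeta_{ki}\ne0$, and all $x\in E$ at which the differences are defined.
\begin{enumerate}
\item[(A)] $\lambda_k(x,\theta')\sum_{j\in I}\zeta_{kj}/V_j\le Lg(x)$.
\item[(B)] $V^\gamma|\Delta^\gamma\partial_\theta^\nu\lambda_k(x,\theta')|\le LV_i\,g(x)^{p_0}$ for $|\gamma|+|\nu|\le n$, and $V^\alpha|\Delta^\alpha f(x)|\le Lg(x)^{p_0}$ for $|\alpha|\le n$.
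\item[(C)] $V_j|\Delta_j\lambda_k(x)|\le LV_i\,g(x)^\chi$ for all $j$.
\end{enumerate}
\end{assumption}

Part (A) is a scaled form of the linear growth condition of~\cite{BGK}. In part (C), the case $\chi=0$ is that of Lipschitz propensities, and $\chi=1$ admits bimolecular mass action.

\begin{theorem}\label{thm:open}
Let $n<\infty$, let assumptions~\ref{ass:basic} and~\ref{ass:open} hold, and let $g(x)\le L$. There are constants $C$ and $V_0$, depending only on $N$, $M$, $d$, $(\zeta_k)$, $n$, $L$, $p_0$ and $T$, with the following property. If $\chi=0$, or if $\chi=1$ and $V_*\ge V_0$, then each $S^{(\beta)}_\theta(x,f,T)$ with $|\beta|\le n$ exists and has an unbiased estimator that uses one marked path, has second moment at most $C$, and takes at most $C\max_iV_i$ steps on average.
\end{theorem}

\subsection{Implementation of the MPA}

For mass action kinetics with complexes of bounded size, only $O(M)$ of the rates $q_v$ are nonzero, and all differences of the propensities are explicit. The forward pass is an ordinary stochastic simulation with shifted arguments. The integrand in eq.~\eqref{eq:omega} is constant between steps.

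\begin{algorithm}[H]
\caption{Generate one sample $(B,\Xi)$ of theorem~\ref{thm:main}}
\begin{algorithmic}[1]
\Function{GenerateMPA}{$x$, $T$, $n$}
\State Draw $\alpha$ with probability $y^\alpha\|\Delta^\alpha f\|/(\alpha!Z)$; set $t\gets T$, $B\gets0$, $\mathfrak s\gets\emptyset$
\While{$\alpha\ne0$} \Comment{backward pass}
\State Decrease $t$ by an exponential variable of rate $\sum_i\alpha_i(D_i+\kappa)$
\State \textbf{if} $t\le0$ \textbf{then return} $(0,0)$
\State Draw $i$ with probability proportional to $\alpha_i(D_i+\kappa)$
\State With probability $1-q_i/(D_i+\kappa)$, \textbf{return} $(0,0)$
\State Draw $v=(k,\gamma,\nu,\ell)\in\mathcal V_n$ with $i_v=i$, with probability $q_v/q_i$
\State $\alpha\gets\alpha-e_i+\gamma$, $B\gets B+\nu$; put $(t,v)$ at the front of $\mathfrak s$
\State \textbf{if} $\alpha\notin E$ or $|\alpha|+|B|>n$ \textbf{then return} $(0,0)$
\EndWhile
\State Simulate the marked path of $\mathfrak s$ from $x$ and compute $\omega$ by eq.~\eqref{eq:omega} \Comment{forward pass}
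\State \Return $(B,\Xi)$ given by eq.~\eqref{eq:Xi}
\EndFunction
\end{algorithmic}
\end{algorithm}

\section{Examples}

The examples are analytical. In the first four we take $n=\infty$.

\begin{exmp}[Conversion reaction]\label{ex:conv}
Let $E=\{0,\dots,V\}$, with one reaction $\zeta=1$ of propensity $\theta(V-x)$, where $\theta>0$. Start from $0$ and take $f(x)=x/V$. With $y=V$ and $\rho=\theta/2$ we find $D_1=\theta$, $q_1=2\rho$, $\kappa=0$ and $Z=1$. Hence $|\Xi|\le1$ for every volume, horizon and order, and $|\widehat R(\eta)|\le1$ for $|\eta|\le\theta/4$. No estimator that multiplies the centred output by an output-independent weight can do this, even if the weight uses the whole path and extra randomness.
\end{exmp}

\begin{proposition}\label{prop:lower}
In example~\ref{ex:conv}, fix $\theta$, $T$, an order $j\ge2$ and a real $\eta\ne0$ with $\theta+\eta>0$. There is $c>0$ such that the following hold for all large $V$, all constants $f_0$ and all random variables $G$.
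\begin{enumerate}
\item[(A)] If $\E[u(X_\theta(T))G]=\partial_\theta^j\Psi_\theta(0,u,T)$ for every $u$, then $\operatorname{Var}\big[(f(X_\theta(T))-f_0)G\big]\ge cV^{j-1}$.
\item[(B)] If $\E[u(X_\theta(T))G]=\Psi_{\theta+\eta}(0,u,T)$ for every $u$, then $\operatorname{Var}\big[(f(X_\theta(T))-f_0)G\big]\ge e^{cV}$.
\end{enumerate}
\end{proposition}

\begin{exmp}[Closed mass action networks]
Suppose that the species have masses $m_i\in[1,V]$, that no reaction increases the total mass, and that $E=\{x:\sum_im_ix_i\le V\}$. Let $\lambda_k(x,\theta)=\theta_kV^{1-|s_k|}(x)_{s_k}$, where $s_k$ is the reactant vector and $(x)_s$ is the falling factorial. Take $y_i=V$. Since $\Delta^\gamma(x)_s=(s)_\gamma(x)_{s-\gamma}$ and $\sum_\gamma(s)_\gamma/\gamma!=2^{|s|}$, we get
\[
\kappa\le\max_i\sum_{k=1}^M|\zeta_{ki}|\,2^{|s_k|}(\theta_k+\rho_k).
\]
For $f(x)=x_1/V$ we have $Z=1$. The bound holds for any molecularity, is independent of $V$, and allows $\theta_k=0$.
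\end{exmp}

\begin{exmp}[Gene regulatory networks with arbitrary wiring]
Each gene $i$ has a promoter $u_i\in\{0,1\}$ and a protein count $p_i\in\{0,\dots,V_i\}$. The promoter switches on and off, and the protein is made and degraded, with respective propensities
\[
\frac{1-u_i}{\epsilon_i}\Big(a_i^++\sum_jA^+_{ij}\frac{p_j}{V_j}\Big),\qquad
\frac{u_i}{\epsilon_i}\Big(a_i^-+\sum_jA^-_{ij}\frac{p_j}{V_j}\Big),\qquad
\mu_i^+u_i(V_i-p_i),\qquad\mu_i^-p_i .
\]
We normalise $a_i^++a_i^-=1$ at the nominal value and assume $\sum_j(A^+_{ij}+A^-_{ij})\le\Gamma$ for all $i$, with $\Gamma>0$. The parameters are all the nonzero constants $a_i^\pm$, $A_{ij}^\pm$, $\mu_i^\pm$, and $\rho=\varrho\theta$ for a scalar $\varrho$.

Put $s=\min(1,2\Gamma)/4$ and $s'=s/(2\Gamma)$, so that $s,s'\le1/4$. Take $y_{u_i}=s$ and $y_{p_i}=s'V_i$. Then $D_{u_i}=1/\epsilon_i$, $D_{p_i}=\mu_i^-$ and
\[
q_{u_i}\le\frac{1+s}{\epsilon_i}\Big[\frac12+\frac\varrho s\big(1+\Gamma(1+s')\big)\Big],\qquad
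q_{p_i}=(1+s')\Big[2\Gamma\mu_i^++\frac\varrho{s'}\big((1+s)\mu_i^++\mu_i^-\big)\Big].
\]
A value of $\varrho$ depending only on $\Gamma$ therefore gives $q_{u_i}\le\frac34D_{u_i}$ and $q_{p_i}\le3\Gamma\mu_i^++\frac14\mu_i^-$. For $f=p_1/V_1$,
\[
\kappa_+\le\max_i\big(3\Gamma\mu_i^+-\tfrac34\mu_i^-\big)_+,\qquad Z\le\tfrac14 .
\]
The number of genes, the wiring, the capacities $V_i$ and the switching times $\epsilon_i$ do not appear. The network may be large, hybrid and stiff at the same time, and it need not have a deterministic limit.

If moreover $\mu_i^->0$ and $\Gamma\mu_i^+\le\mu_i^-/6$ for all $i$, then $q\le\frac34D$ for every species, and $b\le C_\Gamma D$ with $C_\Gamma$ depending only on $\Gamma$. Theorem~\ref{thm:stat} then applies with $\tau=1/(8C_\Gamma)$ and $\delta=\frac18\min D$.
\end{exmp}

\begin{exmp}[Epidemic with imported cases]
This example shows that the factor $e^{-\kappa_+T}$ in eq.~\eqref{eq:l1} is needed and that its exponent cannot be improved in general. On $\{0,\dots,V\}$, take $\zeta=1$, $\lambda(x,\theta)=(\theta+x/V)(V-x)$ and $f(x)=x/V$. Start from $0$, with nominal value $\theta=0$. For $s\in(0,1]$, the choice $y=sV$ and $\rho=s^2$ gives $D_1\ge-1$ and $q_1\le3s$. So the series in eq.~\eqref{eq:l1} is bounded uniformly in $V$ at radius $s^2e^{-(1+3s)T}$.

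On the other hand, for $\eta\ge0$ the law of large numbers~\cite{Kurtz} gives
\[
\lim_{V\to\infty}\Psi_\eta(0,f,T)=\frac{\eta\,(e^{(1+\eta)T}-1)}{1+\eta\, e^{(1+\eta)T}} .
\]
For $T>1$ this function has a pole in $(-e^{1-T},0)$. By Montel's theorem, no bound uniform in $V$ can hold at radius $e^{1-T}$.
\end{exmp}

\begin{exmp}[The open networks of~\cite{BGK}]
Take the output to be a polynomial in the ratios $x_i/V_i$. The gene expression network, with propensities $\theta_1V_1$, $\theta_2V_2x_1/V_1$, $\theta_3x_1$ and $\theta_4x_2$, satisfies assumption~\ref{ass:open} with $\chi=0$, uniformly in $V_1$ and $V_2$. So does the toggle switch, scaled in the same way, if its Hill exponents are fixed integers. The antithetic integral controller in volume $V$, with annihilation propensity $\theta_6x_3x_4/V$ and inflow $\theta_7V$, satisfies it with $\chi=1$.
\end{exmp}

\section{Summary and Outlook}

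For finite networks of bounded influence and outputs with bounded $Z$, neither the size of the model nor the order of the derivative prevents unbiased estimation. One marked path gives a bounded sample of all sensitivities up to a given order, and of the whole local response if the propensities are analytic. The same bound justifies differentiating reduced models to any order and, when $\kappa<0$, reaches stationarity.

The results have limits. The constant $\kappa$ uses absolute values and suprema over the state space. It therefore gives no credit to negative feedback between different species, and it can be positive, or large, for a stable network. The variance bound is of order one, so it does not exploit the self-averaging of a network in which every species is abundant. With unbounded copy numbers, our constants depend on the network and on the order. We have not compared running times with the DBPA, which may well be faster on small models. The main open question is whether $\kappa$ can be replaced by a signed growth rate of the linearised dynamics.

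\appendix
\section{Appendix}

We begin with the identity on which everything rests. For a function $u$ on $E$, write $\mathcal Du(x,\alpha)=\Delta^\alpha u(x)$.

\begin{lemma}\label{lem:leibniz}
Let assumption~\ref{ass:basic} hold, with $E$ finite or infinite. For every marked state $(x,\alpha)$, every $k$ and every $\nu$ with $|\nu|\le n$,
\begin{equation}\label{eq:leibniz}
\Delta^\alpha\big[\lambda_{k,\nu}\Delta_{\zeta_k}u\big](x)
=\ind_{\{\nu=0\}}\lambda_k(x+P_k\alpha)\,\Delta_{\zeta_k}\Delta^\alpha u(x)
+\sum_{\substack{v=(k,\gamma,\nu,\ell)\\ \gamma\le\alpha}}\binom\alpha\gamma c_v(x,\alpha)\,\mathcal Du\big(J_v(x,\alpha)\big).
\end{equation}
If $\lambda_k(x+P_k\alpha)\ne0$, then $(x+\zeta_k,\alpha)$ is a marked state. If $c_v(x,\alpha)\ne0$, then so is $J_v(x,\alpha)$.
\end{lemma}

\begin{proof}
\textbf{Step 1.} Extend $u$ by zero to $\mathbb{Z}^N$. The product rule for $\Delta_i$ has two forms:
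\[
\Delta_i(\phi\psi)(x)=\phi(x+e_i)\Delta_i\psi(x)+\Delta_i\phi(x)\psi(x)
=\phi(x)\Delta_i\psi(x)+\Delta_i\phi(x)\psi(x+e_i).
\]
Iterate the first in the coordinates with $\zeta_{ki}>0$ and the second in the others. This gives
\[
\Delta^\alpha(\phi\psi)(x)=\sum_{\gamma\le\alpha}\binom\alpha\gamma\Delta^\gamma\phi\big(x+P_k(\alpha-\gamma)\big)\,\Delta^{\alpha-\gamma}\psi(x+Q_k\gamma).
\]
Take $\phi=\lambda_{k,\nu}$ and $\psi=\Delta_{\zeta_k}u$. The term with $(\gamma,\nu)=(0,0)$ is the first term of eq.~\eqref{eq:leibniz}. In every other term, telescope along the lattice path: $\Delta_{\zeta_k}u(z)=\sum_\ell\sigma_v\Delta_{i_v}u(z+o_v)$. This proves the identity.

\textbf{Step 2.} Suppose that $\Delta^\gamma\lambda_{k,\nu}(x+P_k(\alpha-\gamma))\ne0$, where we now allow $(\gamma,\nu)=(0,0)$. By assumption~\ref{ass:basic}(A), there is a point $z$ with $z+\zeta_k\in E$ and
\[
x+P_k(\alpha-\gamma)\le z\le x+P_k(\alpha-\gamma)+\gamma .
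\]
Let $F\subset E$ be the lattice box with lowest corner $x+Q_k\gamma$ and highest corner $x+Q_k\gamma+\alpha-\gamma$, and let $z'\in F$. If $\zeta_{ki}>0$, then $z'_i\le z_i$. Otherwise $z'_i\ge z_i$. In both cases $0\le z_i'+\zeta_{ki}\le K_i$. Since $W\zeta_k\le0$, it follows that $F+\zeta_k\subset E$. For $(\gamma,\nu)=(0,0)$ this is the first claim.

Now let $o$ be any point of the lattice path from $0$ to $\zeta_k$. Each $o_i$ lies between $0$ and $\zeta_{ki}$, so $F+o\subset\N^N$. When the negative steps come first, we have $o\le0$ or $o\le\zeta_k$. The only other order starts with a positive step $e_j=\gamma$. Then $o\le e_j$ or $o\le\zeta_k$, and $F+e_j\subset E$ because its highest corner is $x+\alpha$. As $E$ is a lower set, $F+o\subset E$ in all cases. Writing $J_v(x,\alpha)=(x',\alpha')$, we have $x'\in F+o_v$ and $x'+\alpha'\in F+o_v+e_{i_v}$. This proves the second claim.
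\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:formula}]
Let $u_\beta(t,\cdot)=S^{(\beta)}_\theta(\cdot,f,t)/\beta!$ and $U_\beta=\mathcal Du_\beta$. Differentiating the backward equation in $\theta$ gives
\[
\partial_tu_\beta=\sum_{\nu\le\beta}\sum_k\lambda_{k,\nu}\Delta_{\zeta_k}u_{\beta-\nu}.
\]
By lemma~\ref{lem:leibniz}, on marked states,
\begin{equation}\label{eq:system}
\partial_tU_\beta=\mathbb{L}_\alpha U_\beta+\sum_{v:\,\gamma\le\alpha,\ \nu\le\beta}\binom\alpha\gamma c_v\,U_{\beta-\nu}\circ J_v,
\qquad U_\beta(0,\cdot)=\ind_{\{\beta=0\}}\mathcal Df .
\end{equation}
The diagonal events contribute $-\sum_i\alpha_id_i(x,\alpha)U_\beta$. Taken over all $\beta'\le\beta$, these equations form a finite-dimensional linear system $\partial_tU=(\mathbb{G}+\mathbb{K})U$. Here $\mathbb{G}=\mathbb{L}_\alpha-\sum_i\alpha_id_i$, and $\mathbb{K}$ is the sum over the non-diagonal events. Its solution is given by the absolutely convergent series
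\[
e^{T(\mathbb{G}+\mathbb{K})}=\sum_{m\ge0}\int_{0<t_1<\dots<t_m<T}
e^{t_1\mathbb{G}}\,\mathbb{K}\,e^{(t_2-t_1)\mathbb{G}}\cdots\mathbb{K}\,e^{(T-t_m)\mathbb{G}}\,dt_1\cdots dt_m .
\]
Represent each $e^{t\mathbb{G}}$ by the Feynman--Kac formula and apply the Markov property at the times $t_r$. The initial condition selects the schedules of degree $\beta$, and eq.~\eqref{eq:formula} follows.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:main}]
\textbf{Step 1.} We compute the law of the backward run. For later use, we allow any marks $\alpha_0$ at time $0$, and we allow $\kappa$ to be replaced by any $\kappa'\ge\kappa$. A mark on species $i$ then has total rate $D_i+\kappa'$. Consider a schedule with events in $\mathcal V_n$ and $1\le|\alpha_m|\le n$, which triggers neither of the two deterministic stopping rules. The run produces it with density
\[
p(\mathfrak s)=\frac{h(\alpha_m)\|\Delta^{\alpha_m}f\|}{Z}\prod_{r=1}^m(\alpha_r)_{i_{v_r}}q_{v_r}\,
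\exp\Big(-\int_0^T\sum_i\alpha(t)_i(D_i+\kappa')\,dt\Big),\qquad h(\alpha)\coloneqq\frac{y^\alpha}{\alpha!},
\]
where $(\alpha_r)_i$ is the $i$-th component of $\alpha_r$. Since $\alpha_r-e_{i_{v_r}}=\alpha_{r-1}-\gamma_r$,
\[
h(\alpha_r)\,(\alpha_r)_{i_{v_r}}\,q_{v_r}
=h(\alpha_{r-1}-\gamma_r)\,h(\gamma_r)\,a_{v_r}\rho^{\nu_r}
=h(\alpha_{r-1})\binom{\alpha_{r-1}}{\gamma_r}a_{v_r}\rho^{\nu_r}.
\]
Apply this for $r=m,\dots,1$ and compare eq.~\eqref{eq:w} with eq.~\eqref{eq:omega}. We obtain
\begin{equation}\label{eq:key}
h(\alpha_0)\,\rho^{\deg\mathfrak s}\,w=p(\mathfrak s)\,Z\,\omega\,\exp\Big(\kappa'\int_0^T|\alpha(t)|\,dt\Big).
\end{equation}

\textbf{Step 2.} We check that no contributing schedule is missed. An event raises the number of marks only if $\gamma=0$. It then raises it by one and has $\nu\ne0$. Hence
\begin{equation}\label{eq:count}
|\alpha_r|\le|\alpha_0|+\sum_{j\le r}|\nu_j| .
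\end{equation}
Let $\alpha_0=0$ and $1\le|\deg\mathfrak s|\le n$. By eq.~\eqref{eq:count}, $|\gamma_r|+|\nu_r|\le n$ and $|\alpha_r|+\sum_{j>r}|\nu_j|\le n$. Also $\alpha_m\ne0$, because every event leaves a mark. If some $\alpha_r\notin E$, then $w=0$ by lemma~\ref{lem:leibniz}. If $\|\Delta^{\alpha_m}f\|=0$ or some $a_{v_r}=0$, then again $w=0$. Every other such schedule has $p(\mathfrak s)>0$.

Integrating eq.~\eqref{eq:key} with $\kappa'=\kappa$ and using theorem~\ref{thm:formula} gives the expectation in (A). By eq.~\eqref{eq:count}, $|\alpha(t)|\le|B|$, which gives the bound on $\Xi$. The left side of eq.~\eqref{eq:l1} is at most $\E[|\Xi|e^{-|B|\kappa_+T}]\le Z$.

\textbf{Step 3.} Let $n=\infty$. Matrix-valued power series that converge absolutely on $\mathbb{D}(\rho)$ form a Banach algebra, and $\A_{\theta+\eta}$ belongs to it. So $\Psi_{\theta+\eta}$ is the sum of its Taylor series on $\mathbb{D}(\rho)$. By (A) and dominated convergence,
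\[
\E\big[\Xi(\eta/\rho)^B\big]=\Psi_{\theta+\eta}(x,f,T)-\Psi_\theta(x,f,T)\qquad\text{on }\mathbb{D}(e^{-\kappa_+T}\rho).
\]
Given $(B,\Xi)$, the factor $2^{|B|}\ind_{\{|B|\le\bar n\}}$ has mean one. Halving the radius compensates for $2^{|B|}$ in the bound. By eq.~\eqref{eq:count}, a successful run with $|B|\le\bar n$ is never abandoned.

\textbf{Step 4.} Reactions fire at total rate at most $\Lambda$. Since $\lambda_k\ge0$, we have $D_i\le\Lambda$, and so $q_i\le\Lambda+\kappa_+$. While the run lasts there are at most $n$ marks in case (A), and at most $\bar n+1$ in case (B), where $\E[\bar n+1]=2$. Adding the expected numbers of firings and of events gives the two cost bounds.
\end{proof}

\begin{proof}[Proof of corollary~\ref{cor:limit}]
By eq.~\eqref{eq:l1}, $|\Psi_{\theta+\eta}-\Psi_\theta|\le\bar Z$ on the polydisc. Convergence at one point then makes the sequence uniformly bounded there. By Montel's theorem, every subsequence has a further subsequence that converges locally uniformly in the interior. Any two limits agree on an open subset of $\mathbb{R}^d$, hence everywhere. So the whole sequence converges locally uniformly, and Cauchy's formula gives the convergence of the derivatives.
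\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:stat}]
\textbf{Step 1.} By eq.~\eqref{eq:diss}, $\kappa\le-\delta$. Use eq.~\eqref{eq:key} with $\alpha_0=e_i$ and $\kappa'=-\delta$. Such a schedule has at least one mark at all times, and $p$ has total mass at most one. Multiplying by $(\eta/\rho)^{\deg\mathfrak s}$ and using theorem~\ref{thm:formula}, we get
\begin{equation}\label{eq:decay}
y_i\,\|\Delta_i\Psi_{\theta+\eta}(\cdot,f,T)\|\le Ze^{-\delta T},\qquad\eta\in\mathbb{D}(\rho).
\end{equation}
The set $E$ is finite and connected by unit steps. Hence $\partial_T\Psi_{\theta+\eta}=\A_{\theta+\eta}\Psi_{\theta+\eta}$ decays exponentially, and $\Psi_{\theta+\eta}$ converges to a constant $\Pi(\eta)$. This holds for every $f$. When $\A_{\theta+\eta}$ is a Markov generator, every stationary distribution therefore gives $f$ the mean $\Pi(\eta)$, and there is only one.

Telescoping $\Delta_{\zeta_k}$ with the negative steps first, we have
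\begin{equation}\label{eq:source}
\Pi(\eta)-f(x)=\int_0^\infty\A_{\theta+\eta}\Psi_{\theta+\eta}(x,f,T)\,dT
=\sum_{k,\nu,\ell}\sigma\,\lambda_{k,\nu}(x)\,\eta^\nu\int_0^\infty\Delta_i\Psi_{\theta+\eta}(x+o,f,T)\,dT .
\end{equation}
Here $i$, $o$ and $\sigma$ are the species, lower endpoint and sign of the $\ell$-th step of $\zeta_k$, and $\nu=0$ is included. By step 2 of the proof of lemma~\ref{lem:leibniz}, $(x+o,e_i)$ is a marked state whenever $\lambda_{k,\nu}(x)\ne0$.

\textbf{Step 2.} Run the backward process with $\kappa'=0$ and no time limit. A mark on species $i$ causes a rejection at rate $D_i-q_i\ge\tau b_i+\delta$. Suppose that a rejection occurs after an elapsed time $T$, when the only mark is one on species $i$. For each $(k,\nu,\ell)$ whose step has species $i$, convert this rejection into a \emph{start} of type $(k,\nu,\ell)$ with probability
\[
\frac{\tau\,|\lambda_{k,\nu}(x)|\,\rho^\nu}{y_i\,(D_i-q_i)} .
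\]
These probabilities sum to $\tau b_i/(D_i-q_i)\le1$. After a start, simulate the marked path of the recorded schedule from $(x+o,e_i)$ for the time $T$, and return
\[
B=\nu+\deg\mathfrak s,\qquad\Xi=\frac Z\tau\,\sigma\,\sgn(\lambda_{k,\nu}(x))\,\omega .
\]
Every other outcome, including the disappearance of all marks, returns $(0,0)$. Clearly $|\Xi|\le Z/\tau$.

The joint density of $T$, $\mathfrak s$ and the type of the start is $p(\mathfrak s)\,\tau|\lambda_{k,\nu}(x)|\rho^\nu/y_i$. By eq.~\eqref{eq:key}, $p(\mathfrak s)Z\omega=y_i\rho^{\deg\mathfrak s}w$. Hence
\[
\E\big[\Xi(\eta/\rho)^B\big]=\sum_{k,\nu,\ell}\sigma\,\lambda_{k,\nu}(x)\,\eta^\nu\int_0^\infty\!\!\int\eta^{\deg\mathfrak s}\,\E[w\mid\mathfrak s]\,d\mathfrak s\,dT,
\]
where Fubini's theorem applies because $\Xi$ is bounded. By theorem~\ref{thm:formula}, this is eq.~\eqref{eq:source}.

\textbf{Step 3.} While the run lasts, rejections occur at rate at least $\delta$, so its mean duration is at most $1/\delta$. By eq.~\eqref{eq:count} with $|\alpha_0|=1$, truncation never abandons a run that ends in a start with $|B|\le\bar n$. The mean and the bound of the truncated version then follow as for theorem~\ref{thm:main}. With truncation, events occur at rate at most $(\bar n+1)\Lambda$ and firings at rate at most $\Lambda$. This gives $3\Lambda/\delta$ steps on average.
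\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:open}]
In this proof, schedules may also contain diagonal events, and $w'$ denotes the weight~\eqref{eq:w} without its exponential factor. The constants $C_1,C_2,\dots$ depend only on the quantities listed in the theorem.

\textbf{Step 1.} We bound the moments of a marked path with $m$ events, started from $(z,\alpha_0)$. Let $\varepsilon=\max_k|\zeta_k|/V_*$. By eq.~\eqref{eq:event}, an event raises $g(X+\alpha)$ by at most $\varepsilon$. A firing of reaction $k$ raises it by at most $\varepsilon_k\coloneqq(\sum_{j\in I}\zeta_{kj}/V_j)_+\le\varepsilon$. Let $Y(0)=g(z+\alpha_0)+m\varepsilon$, and let $Y$ jump by $\varepsilon_k$ at each firing of reaction $k$. Then $Y$ is nondecreasing and dominates $g(X+\alpha)$. By assumption~\ref{ass:open}(A), $\lambda_k(X+P_k\alpha)\,\varepsilon_k\le LY$.

For an integer $p\ge1$, the function $\varphi(Y)=\prod_{j=0}^{p-1}(Y+j\varepsilon)$ is convex on $(0,\infty)$. So
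\[
\varphi(Y+\varepsilon_k)-\varphi(Y)\le\frac{\varepsilon_k}\varepsilon\big(\varphi(Y+\varepsilon)-\varphi(Y)\big)=\frac{p\,\varepsilon_k}{Y}\varphi(Y).
\]
The drift of $\varphi(Y)$ is therefore at most $pML\varphi(Y)$. The sublevel sets of $g$ in $E$ are finite. Stopping at high levels of $Y$ and using Gronwall's lemma shows that the path does not explode and that
\begin{equation}\label{eq:moments}
\E[Y(T)^p]^{1/p}\le e^{MLT}\big(g(z+\alpha_0)+(m+p)\varepsilon\big).
\end{equation}
The same bound, with $m=0$ and $\alpha_0=0$, holds for $X_{\theta'}$ at every $\theta'\in\Theta$.

\textbf{Step 2.} We show that the sensitivities exist. Consider a function $u$ of $z\in E$, of $\theta'\in\Theta$ and of finitely many time variables in a compact set. Call it \emph{$j$-regular} if its $\theta'$-derivatives up to order $j$ are jointly continuous and uniformly bounded by a polynomial in $g(z)$. This polynomial may depend on the $V_i$. Let $\mathcal P^{\theta'}_t$ be the semigroup of $\A_{\theta'}$. For $u$ of polynomial growth, Dynkin's formula and eq.~\eqref{eq:moments} give
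\[
\mathcal P^{\theta''}_tu-\mathcal P_t^{\theta'}u=\int_0^t\mathcal P_s^{\theta'}(\A_{\theta''}-\A_{\theta'})\mathcal P^{\theta''}_{t-s}u\,ds .
\]
Together with dominated convergence, this shows that $\mathcal P_t^{\theta'}$ preserves $0$-regularity. It also shows that, for $1$-regular $u$ and any first-order parameter derivative $\partial$,
\[
\partial(\mathcal P^{\theta'}_tu)=\mathcal P^{\theta'}_t\partial u+\int_0^t\mathcal P^{\theta'}_s(\partial\A_{\theta'})\mathcal P^{\theta'}_{t-s}u\,ds .
\]
If $u$ is $j$-regular with $j\le n$ and the semigroup preserves $(j-1)$-regularity, the right side is $(j-1)$-regular. By induction, the semigroup preserves $n$-regularity. So the functions $U_\beta$ with $|\beta|\le n$ exist, have polynomial growth, and satisfy eq.~\eqref{eq:system}.

\textbf{Step 3.} Consider a schedule with $\alpha_0=0$, $m$ events and $|\deg\mathfrak s|\le n$. At most $n$ events have $\nu\ne0$. At most $n$ further events have $|\gamma|\ge2$, since each of them lowers the number of marks. All other events have $|\gamma|=1$ and $\nu=0$. Bound the first two kinds by assumption~\ref{ass:open}(B) and the last by assumption~\ref{ass:open}(C). The binomial coefficients are at most $2^n$. The abundances contribute $\prod_rV_{i_{v_r}}V^{-\gamma_r}=V^{\alpha_m}$, which cancels against the bound on $\Delta^{\alpha_m}f$. Thus
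\[
|w'|\le L\,(2^nL)^m\,Y(T)^{\chi m+(2n+1)p_0},
\]
and eq.~\eqref{eq:moments} gives
\begin{equation}\label{eq:wprime}
\E[(w')^2\mid\mathfrak s]^{1/2}\le C_1^{m+1}(1+m/V_*)^{\chi m}.
\end{equation}
By eq.~\eqref{eq:count}, all events have $|\gamma|+|\nu|\le n$. Let $R_0\le C_2$ be the number of such events. The schedules with $m$ events then have total measure at most $(R_0T)^m/m!$.

\textbf{Step 4.} Apply Dynkin's formula for $\mathbb{L}_\alpha$ to eq.~\eqref{eq:system} and iterate $m$ times, starting from $(x,0)$. This expresses $S^{(\beta)}_\theta/\beta!$ as the integral of $\E[w'\mid\mathfrak s]$ over the schedules of degree $\beta$ with fewer than $m$ events, plus a remainder. The remainder is an integral over schedules with $m$ events and degree at most $\beta$. In it, the final factor of $w'$ is replaced by $U_{\beta-\deg\mathfrak s}(T-t_m,X(t_m),\alpha_m)$.

By step 2, this replacement multiplies the bound of step 3 by a constant and a fixed power of $Y(T)$. For large $m$, the remainder is therefore at most a polynomial in $m$ times $C_3^m\,\xi_m$, where
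\[
\xi_m\coloneqq\frac{(1+m/V_*)^{\chi m}}{m!}\le\Big(\frac em+\frac{\chi e}{V_*}\Big)^m .
\]
It tends to zero if $\chi=0$ or $V_*\ge2eC_3$. Hence eq.~\eqref{eq:formula} holds with $\alpha_0=0$ and with $w'$ in place of $w$.

\textbf{Step 5.} Draw $m\ge0$ with probability $2^{-m-1}$. Draw $m$ independent uniform times and sort them, and draw $m$ events uniformly among the $R_0$ possible ones. If they form a schedule of degree $\beta$ starting from $\alpha_0=0$, return $\beta!\,2^{m+1}(R_0T)^mw'/m!$. Otherwise return $0$. By eq.~\eqref{eq:wprime}, the second moment is at most $\sum_mC_4^{m+1}\xi_m^2$. This is bounded independently of the $V_i$ if $\chi=0$, or if $V_*\ge V_0\coloneqq2e\max(C_3,C_4^{1/2})$. Step 4 gives unbiasedness.

Finally, reactions fire at total rate at most $ML\,Y(T)^{p_0}\max_iV_i$. Eq.~\eqref{eq:moments} and the geometric law of $m$ give the cost.
\end{proof}

\begin{proof}[Proof of proposition~\ref{prop:lower}]
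The law $\pi_\theta$ of $X=X_\theta(T)$ is binomial with parameters $V$ and $p=1-e^{-\theta T}$.

\textbf{Step 1.} In case (A), taking $u$ to be an indicator gives $\E[G\mid X=z]=\partial_\theta^j\pi_\theta(z)/\pi_\theta(z)$. This is a polynomial in $z$ of degree $j$, with leading coefficient $(T/p)^j$. Conditioning on $X$ cannot increase the variance of the estimator. After conditioning and centring, the estimator is a polynomial in $X$ of degree $j+1$, with leading coefficient $(T/p)^j/V$.

Among monic polynomials of degree $j+1\le V$, the Krawtchouk polynomial has the least second moment under $\pi_\theta$, namely $(j+1)!\,(V)_{j+1}\,(p(1-p))^{j+1}$~\cite[section~2.82]{Szego}. Multiplying by $(T/p)^{2j}V^{-2}$ gives (A).

\textbf{Step 2.} In case (B), $\E[G\mid X=z]=\pi_{\theta+\eta}(z)/\pi_\theta(z)$. Let $p'=1-e^{-(\theta+\eta)T}$ and $\vartheta=p'^2/p+(1-p')^2/(1-p)>1$. Then $\pi_{\theta+\eta}^2/\pi_\theta$ is $\vartheta^V$ times the binomial law with parameters $V$ and $\tilde p=p'^2/(p\vartheta)\in(0,1)$. So the variance is at least
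\[
\vartheta^V\Big[\frac{\tilde p(1-\tilde p)}V+(\tilde p-f_0)^2\Big]-(p'-f_0)^2 .
\]
Since $(p'-f_0)^2\le2(\tilde p-f_0)^2+2$, this is at least $\vartheta^V\tilde p(1-\tilde p)/V-2$ once $\vartheta^V\ge2$. This proves (B).
\end{proof}

\begin{thebibliography}{99}
\bibitem{AK} Anderson DF, Kurtz TG. Stochastic Analysis of Biochemical Systems. Springer; 2015.
\bibitem{BGK} Badolle Q, Gupta A, Khammash M. Unbiased estimation of second-order parameter sensitivities for stochastic reaction networks. arXiv:2410.11471; 2024.
\bibitem{Glynn} Glynn PW. Likelihood ratio gradient estimation for stochastic systems. Commun ACM. 1990;33.
\bibitem{PA} Plyasunov S, Arkin AP. Efficient stochastic sensitivity analysis of discrete event systems. J Comput Phys. 2007;221.
\bibitem{WR} Wang T, Rathinam M. Efficiency of the Girsanov transformation approach for parametric sensitivity analysis of stochastic chemical kinetics. SIAM/ASA J Uncertain Quantif. 2016;4. arXiv:1412.1005.
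\bibitem{GRK} Gupta A, Rathinam M, Khammash M. Estimation of parameter sensitivities for stochastic reaction networks using tau-leap simulations. SIAM J Numer Anal. 2018;56.
\bibitem{GradInf} Arya G, Huot M, Schauer M, Lew AK, Saad FA. GradInf: gradient estimation as probabilistic inference. arXiv:2607.07840; 2026.
\bibitem{WangRhee} Wang J, Rhee CH. Unbiased derivative estimation for stationary mean of parameterized Markov chains. arXiv:2606.11487; 2026.
\bibitem{WA} Wolf ES, Anderson DF. A finite difference method for estimating second order parameter sensitivities of discrete stochastic chemical reaction networks. J Chem Phys. 2012;137. arXiv:1208.0843.
\bibitem{AM} Anderson DF, Ma J. A general-purpose multi-path stacked coupling for stochastic reaction networks. arXiv:2608.22627; 2026.
\bibitem{GK14} Gupta A, Khammash M. Sensitivity analysis for stochastic chemical reaction networks with multiple time-scales. Electron J Probab. 2014;19. arXiv:1310.1729.
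\bibitem{GK19} Gupta A, Khammash M. Sensitivity analysis for multiscale stochastic reaction networks using hybrid approximations. Bull Math Biol. 2019;81. arXiv:1801.04708.
\bibitem{AKo} Anderson DF, Koyama M. Weak error analysis of numerical methods for stochastic models of population processes. Multiscale Model Simul. 2012;10. arXiv:1102.2922.
\bibitem{Liggett} Liggett TM. Interacting Particle Systems. Springer; 1985.
\bibitem{CJ} Chafa\"i D, Joulin A. Intertwining and commutation relations for birth--death processes. Bernoulli. 2013;19.
\bibitem{CD} Cloez B, Delplancke C. Intertwinings and Stein's magic factors for birth--death processes. Ann Inst H Poincar\'e Probab Statist. 2019;55. arXiv:1609.08390.
\bibitem{HL} Henry-Labord\`ere P, Oudjane N, Tan X, Touzi N, Warin X. Branching diffusion representation of semilinear PDEs and Monte Carlo approximation. Ann Inst H Poincar\'e Probab Statist. 2019;55.
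\bibitem{PP} Penent G, Privault N. Numerical evaluation of ODE solutions by Monte Carlo enumeration of Butcher series. BIT Numer Math. 2022;62.
\bibitem{GR} Glynn PW, Rhee CH. Exact estimation for Markov chain equilibrium expectations. J Appl Probab. 2014;51A.
\bibitem{Kurtz} Kurtz TG. Solutions of ordinary differential equations as limits of pure jump Markov processes. J Appl Probab. 1970;7.
\bibitem{Szego} Szeg\H{o} G. Orthogonal Polynomials. 4th ed. American Mathematical Society; 1975.
\end{thebibliography}

\end{document}
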